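\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\gl}{\gamma_{\mathrm{lin}}}
\newcommand{\go}{\gamma_{\mathrm{osc}}}
\newcommand{\gq}{\gamma_{\mathrm{quad}}}

\begin{document}
\title{Minimax Rates for Rearranged Curves at Regular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper finds the pointwise minimax rates for estimating the monotone rearrangement of a regression function, that is, the quantile curve of its values, and the associated distribution and generalized Lorenz curves. The function has known H\"older smoothness $s>1$ in $d$ variables, and the level of interest is a regular value. The errors are subexponential with unknown law, the covariate density is known, and the population has a known smooth density on the torus or with support inside the cube. The rates are $n^{-\gamma_0}$ for the quantile and distribution curves and $n^{-\gamma_1}$ for the Lorenz curve, where
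\[
\gamma_0=\min\Big\{\frac{s}{2s+1},\frac{s^2}{2s+d},\frac{4s-2}{4s+d+1}\Big\},\quad
\gamma_1=\min\Big\{\frac12,\frac{s(s+1)}{2s+d},\frac{4s}{4s+d+1}\Big\}.
\]
They are exact up to logarithms when the middle term attains the minimum, and up to constants otherwise. On the torus they remain valid when the population is the covariate distribution and has an unknown but sufficiently smooth density. Under the same conditions, the results give the optimal rates for sorted treatment effects and for the gain from optimal treatment assignment in randomized experiments.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how accurately the rearrangement of a function can be estimated when the function is nonparametric. The rearrangement $f^*$ lists the values of $f$ in increasing order. Chernozhukov, Fern\'andez-Val and Galichon (2010) used it to remove quantile crossing, and developed inference on $f^*$ whether or not $f$ is monotone. The non-monotone case has since become a subject of its own. When $f$ is a treatment effect that varies with $d$ covariates, $f^*$ is the sorted effect curve of Chernozhukov, Fern\'andez-Val and Luo (2018). Its inverse gives the share of the population whose expected effect is negative, and its partial integrals give the gains from targeting the treatment.

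Chernozhukov et al.\ (2010) supply two tools for this problem. The first is a functional delta method at regular values of $f$. It requires a functional central limit theorem for the estimator of $f$, which, as they note, kernel and series estimators do not satisfy. The second is the contraction property of sorting. It applies to every estimator, and passes to $f^*$ the rate $n^{-s/(2s+d)}$ at which an $s$-smooth function can be estimated (Stone, 1982). But $f^*$ is a function of one variable, and sorting averages errors over level sets, so one may hope for much more.

We determine the best possible exponent at a regular value for every $s>1$ and every $d$, in a regression model without boundary effects and with a known, or sufficiently smooth, covariate density. There are three regimes. In the first, $f^*$ can be estimated at the one-dimensional rate $n^{-s/(2s+1)}$. In the second, the rate is, up to logarithms, the $s$-th power of the rate for $f$, namely $n^{-s^2/(2s+d)}$. In the third, the rate is $n^{-(4s-2)/(4s+d+1)}$ and is set by a quadratic functional on the level set. The Lorenz curve has three corresponding regimes. It can be estimated at the parametric rate if $d<\min\{2s^2,4s-1\}$, and cannot if $d$ exceeds this number.

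There are several related lines of work. For one variable, Dette et al.\ (2006), Anevski and Foug\`eres (2019) and Dette et al.\ (2026) derive limit laws for rearranged nonparametric estimators of monotone or flat curves. For several variables, Levy and van der Laan (2018) estimate a smoothed distribution function of treatment effects, and Qiao (2021) estimates integrals over level sets of a density. The closest work is that of Chen and Gao (2025), who show that $n^{-s/(2s+1)}$ is optimal for integrals over hypersurfaces, and attain it for integrals over contour sets when $s$ is large relative to $d$. Our first regime is thus known at high smoothness. Luedtke and van der Laan (2016) and Chen, Chen and Gao (2025) give root-$n$ inference on optimal welfare under sufficient rate conditions. The usual first-order argument needs a pilot error of $o(n^{-1/4})$, that is, $d<2s$. To our knowledge, neither the thresholds at which these rates break down nor the rates beyond them were known. Some regularity of the level is essential: without it, Lepski et al.\ (1999) show in the white noise model that $\int|f|$ is as hard to estimate as $f$, up to logarithms.

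Our methods come from the theory of nonlinear functionals. We correct a pilot by $U$-statistics and discard some combinations of resolutions, as in Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al.\ (2008). Two of our three lower bounds adapt standard constructions from that literature. The other uses the moment matching method of Lepski et al.\ (1999) and Cai and Low (2011). Errors equal to a power of the nonparametric rate are known for worst-case functionals of finite smoothness (Ibragimov et al., 1986; Koltchinskii and Zhilova, 2021). Here such an error occurs for one fixed and familiar functional.

The paper makes three contributions. First, it bounds the functional derivatives of every order of the rearrangement-related operators, one scale at a time. Each further functional derivative costs one spatial derivative, and this loss separates the problem from that of smooth integral functionals. Second, it constructs estimators that attain the rates above, and derives their normal limit in the parametric regime. Third, it proves matching lower bounds. The main new construction adds to $f$ a small ripple that is \emph{known} to the statistician. The ripple makes the sorted curve depend on digits of $f$ that the data cannot resolve.

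Section 2 states the model and all results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

\section{Rearranged Curves: Analytical and Minimax Properties}

\subsection{Rearrangement and the Model}

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. The population is a probability measure $\mu$ on $\mathcal X$ with a known $C^\infty$ density $w$. For $f:\mathcal X\to\mathbb R$, $t\in\mathbb R$ and $u\in(0,1)$, define
\begin{align*}
F_f(t)&=\mu\{f\le t\}, & f^*(u)&=\inf\{t:F_f(t)\ge u\},\\
G_f(t)&=\int (t-f)_+\,d\mu, & L_f(u)&=\int_0^u f^*(v)\,dv=uf^*(u)-G_f(f^*(u)).
\end{align*}
The target $\theta(f)$ is any one of these four numbers. We say that $F_f(t)$ and $f^*(u)$ have \emph{order} $m=0$, and that $G_f(t)$ and $L_f(u)$ have order $m=1$. The \emph{level} $t_0$ of the target is $t$ for $F_f(t)$ and $G_f(t)$, and $f^*(u)$ for the other two.

Fix $s>1$, $K>1$ and $\kappa>0$. The norm $\|f\|_{C^s}$ controls the derivatives of order less than $s$, and the H\"older constant with exponent $s+1-\lceil s\rceil$ of those of highest order.

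\medskip\noindent\textbf{Assumption 1.} (Sampling). \emph{The data are $n$ independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$, $\|f\|_{C^s}\le K$, $\E[\varepsilon|X]=0$ and $\E[e^{|\varepsilon|/K}|X]\le2$. The covariate $X$ has a known density $p$ with $1/K\le p\le K$.}

\medskip\noindent\textbf{Assumption 2.} (Regular level). \emph{(a) $|\nabla f(x)|\ge\kappa$ for all $x\in\supp w$ with $|f(x)-t_0|\le\kappa$. (b) $F_f'(t)\ge\kappa$ for $|t-t_0|<\kappa$.}

\medskip
Part (a) is a quantitative version of the regular value condition of Chernozhukov et al.\ (2010, 2018). It implies that the derivative in (b) exists. Let $\mathcal P$ be the set of laws that satisfy Assumptions 1 and 2, so that the conditional law of $\varepsilon$ is unknown. The minimax risk is
\[
\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\E_P|\hat\theta-\theta(f)|.
\]
For the lower bounds we need $\mathcal P$ to be nondegenerate.

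\medskip\noindent\textbf{Assumption 3.} (Interior point). \emph{Some $f_0\in C^\infty$ has $\|f_0\|_{C^s}<K$ and satisfies Assumption 2 with a constant larger than $\kappa$.}

\medskip
For $w\equiv1$, a constant plus $\cos2\pi x_1$ will do if $K$ is large and $\kappa$ is small. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on $P\in\mathcal P$, and $n$ is sufficiently large.

\medskip\noindent\textbf{Remark 1.} (\emph{Nonperiodic functions}). Suppose that $f$ is defined on the unit cube and $w$ has compact support in its interior. Multiplying $Y$ by a smooth cutoff in $X$ that equals one near $\supp w$ gives a periodic model with the same targets. The upper bounds below therefore apply. So do the lower bounds, whose constructions are local or shift $f$ by a constant. \qed

\subsection{Functional Derivatives of All Orders}

Write $\Theta_0(q,t)=F_q(t)$ and $\Theta_1(q,t)=G_q(t)$. For $k\ge1$ and smooth $q,\varphi$, define
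\begin{equation}\label{eq:Lambda}
\Lambda_k^{q,t}(\varphi)=\frac{(-1)^k}{k!}\,\partial_t^{\,k-m}\int\varphi\,1\{q\le t\}\,d\mu ,
\end{equation}
and let $\Sigma_{q,t}=\{q=t\}\cap\supp w$.

\begin{proposition}[Derivatives of $F$ and $G$]\label{prop:der}
Let $\|f\|_{C^s}\le K$ and let Assumption 2(a) hold. There is $\epsilon_0=\epsilon_0(\kappa,d)>0$ such that the following holds for $|t-t_0|\le\kappa/4$ and every $q\in C^1$ with $\|q-f\|_{C^1}<\epsilon_0$.

(1) $F_q'(t)$ exists, is continuous and is at most $C$. It tends to $F_f'(t)$ uniformly as $q\to f$ in $C^1$. The set $\Sigma_{q,t}$ has area at most $C$, and its $h$-neighborhood has volume at most $Ch$.

(2) If $q$ and $g$ are smooth, then $\partial_\lambda^k\Theta_m(q+\lambda g,t)|_{\lambda=0}=k!\,\Lambda_k^{q,t}(g^k)$.

(3) Let $r=k-m-1\ge0$, $0<h\le1$ and $M\ge1$. Let $q,\varphi$ be smooth, with $|\partial^\alpha q|\le Mh^{1-|\alpha|}$ for $2\le|\alpha|\le r+1$ and $|\partial^\alpha\varphi|\le Ah^{-|\alpha|}$ for $|\alpha|\le r$. Then
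\[
|\Lambda_k^{q,t}(\varphi)|\le C_kM^rAh^{-r}.
\]
If $\varphi$ is supported in a closed ball of radius $h'$, the bound may be multiplied by $(h')^{d-1}$, and $\Lambda_k^{q,t}(\varphi)=0$ unless the ball meets $\Sigma_{q,t}$. The constant $C_k$ depends on $w$ only through bounds on its derivatives up to order $r$.
\end{proposition}

For $k=1$ and $m=0$, part (2) is the derivative found by Chernozhukov et al.\ (2010, 2018). Part (3) quantifies the loss of spatial derivatives at higher orders.

\subsection{The Estimators}

Put $\nu=s/(2s+d)$ and
\begin{equation}\label{eq:gamma}
\gl=\min\Big\{\frac{s+m}{2s+1},\frac12\Big\},\qquad
\go=(s+m)\nu,\qquad
\gq=\frac{2(2s-1+m)}{4s+d+1}.
\end{equation}
Let $\gamma=\gamma_m$ be the smallest of the three. If $m=0$, set $\beta=\gamma/s$. If $m=1$, let $\beta$ be the midpoint of $\max\{\nu/s,\gamma/(s+1)\}$ and $\nu$. In both cases
\begin{equation}\label{eq:beta}
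\frac1{2s+d}\le\beta\le\nu,\qquad (s+m)\beta\ge\gamma,\qquad m\beta+\frac{1-\beta}2\ge\gamma,
\end{equation}
and $\beta<\nu$ when $\gamma<\go$.

Take a smooth kernel $\phi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $\phi_h=h^{-d}\phi(\cdot/h)$. Define
\[
h_0=\Big(\frac{\log^2n}{n}\Big)^{1/(2s+d)},\qquad h_j=2^{-j}h_0,\qquad
\psi_0=\phi_{h_0},\qquad \psi_j=\phi_{h_j}-\phi_{h_{j-1}},
\]
and let $J$ be the largest index with $h_J\ge n^{-\beta}$.

Split the sample into three blocks of size $\lfloor n/3\rfloor$. The pilot $\tilde f(x)$ is the average of $Y_i\phi_{h_0}(x-X_i)/p(X_i)$ over the first block. For the other observations put $R_i=(Y_i-\tilde f(X_i))/p(X_i)$. For $\bj\in\{0,\dots,J\}^k$, let $\hat T_\bj(t)$ be the average of
\[
R_{i_1}\cdots R_{i_k}\ \Lambda_k^{\tilde f,t}\Big(\prod_{l=1}^k\psi_{j_l}(\cdot-X_{i_l})\Big)
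\]
over all $k$-tuples of distinct indices. We use the second block when $m=0$ and the third when $m=1$. If $\nabla\tilde f$ vanishes somewhere on $\Sigma_{\tilde f,t}$, we set $\hat T_\bj(t)=0$.

Order the scales $h_{j_1},\dots,h_{j_k}$ as $h_{(1)}\le\dots\le h_{(k)}$, and put
\[
B_\bj=h_{(1)}^{m+1-k}\prod_{l=1}^kh_{(l)}^s,\qquad
S_\bj=h_{(1)}^{m+1-k}(nh_{(1)})^{-1/2}\prod_{l=2}^k(nh_{(l)}^d)^{-1/2}.
\]
These numbers measure the bias from omitting a term and the noise from including it. We keep all linear terms, so $\mathcal J_1=\{0,\dots,J\}$. For $k\ge2$ we keep $\mathcal J_k=\{\bj:S_\bj\le B_\bj\}$. The estimators $\hat F(t)$, for $m=0$, and $\hat G(t)$, for $m=1$, are
\begin{equation}\label{eq:est}
\Theta_m(\tilde f,t)+\sum_{k=1}^{\lceil s\rceil+m}\sum_{\bj\in\mathcal J_k}\hat T_\bj(t),
\end{equation}
truncated at $\pm(1+|t|+K)$.

The curve $\hat F$ need not be monotone, so we invert it by rearrangement. With $t_\pm=\tilde f^*(u)\pm1/\log n$, let
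\begin{equation}\label{eq:Q}
\hat f^*(u)=t_-+\int_{t_-}^{t_+}1\{\hat F(t)<u\}\,dt,
\end{equation}
truncated at $\pm K$. Finally, let $\hat L(u)=u\hat f^*(u)-\hat G(\hat f^*(u))$.

\subsection{Minimax Rates and Limit Theory}

The next proposition is the main result.

\begin{proposition}[Minimax rates]\label{prop:main}
Let $s>1$ and $d\ge1$, and let Assumption 3 hold. Consider any of the four targets over the class $\mathcal P$ defined by Assumptions 1 and 2.

(1) If $\gamma<\go$, then $c\,n^{-\gamma}\le\mathcal R_n\le C\,n^{-\gamma}$.

(2) If $\gamma=\go$, then $c\,n^{-\gamma}(\log n)^{-(s+m)}\le\mathcal R_n\le n^{-\gamma}(\log n)^C$.

The estimators of Section 2.3 attain the upper bounds. The lower bounds remain valid when $f$ is restricted to any fixed $C^s$-neighborhood of $f_0$.
\end{proposition}

For every $d\ge2$ we have $\gamma_0>\nu$. The sorted curve is therefore easier to estimate than $f$ by a power of $n$. Comparing the exponents in \eqref{eq:gamma} shows when the dimension drops out altogether.

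\begin{corollary}[Dimension thresholds]\label{cor:thr}
Assume the conditions of Proposition \ref{prop:main}.

(1) For $F_f(t)$ and $f^*(u)$, the minimax rate is $n^{-s/(2s+1)}$ if $d<2s^2-s$ and $d\le4s-1-2/s$.

(2) For $G_f(t)$ and $L_f(u)$, it is $n^{-1/2}$ if $d<2s^2$ and $d\le4s-1$.

In each case the rate is slower by a power of $n$ if $d$ exceeds either threshold.
\end{corollary}

\noindent\textbf{Remark 2.} (\emph{The source of $\go$}). The function $y\mapsto y+\rho^s\cos(y/\rho)$ is increasing and locally bounded in $C^s$, uniformly in small $\rho$. Raising it by $v$ moves its root to about $-v-\rho^s\cos(v/\rho)$. Now let $v$ vary from cell to cell along a level set. The volume below the level then contains $\rho^s$ times the average of $\cos(v/\rho)$. The data determine each $v$ only to within $n^{-\nu}$. If $\rho$ is slightly smaller than this, they cannot tell whether the heights are all even or all odd multiples of $\pi\rho$, even after pooling the cells. The volume is thus uncertain by $\rho^s$, which is about $n^{-s\nu}$. \qed

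\medskip
Strictly inside the parametric regime, inference on the Lorenz curve takes the usual form. Let $\bar L(u)$ be the average of $\hat L(u)$ over the cyclic permutations of the blocks.

\begin{corollary}[Normal limit]\label{cor:clt}
Let Assumptions 1 and 2 hold at $t_0=f^*(u)$, and let $d<\min\{2s^2,4s-1\}$. Then
\[
\sqrt n\,(\bar L(u)-L_f(u))=\frac1{\sqrt n}\sum_{i=1}^n\frac{w(X_i)}{p(X_i)}\,1\{f(X_i)\le t_0\}\,\varepsilon_i+o_P(1),
\]
and so the left side has a centered normal limit.
\end{corollary}

In many applications the population is the distribution of $X$, and it is unknown. This does not change the rates if its density is smooth enough.

\begin{proposition}[Unknown covariate density]\label{prop:unk}
Modify the model by taking $w=p$ unknown, with $1/K\le p\le K$ and $\|p\|_{C^{s'}}\le K$ on $\mathcal X$. Suppose that
\[
s'\ge\lceil s\rceil\qquad\text{and}\qquad \frac{s}{2s+d}+\frac{s'}{2s'+d}>\gamma .
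\]
Then the upper bounds on $\mathcal R_n$ in Proposition \ref{prop:main} continue to hold. So do the lower bounds, if Assumption 3 holds for some smooth $p$ in this class.
\end{proposition}

Since $\gamma\le1/2$, the two conditions hold for all sufficiently large $s'$.

\section{Examples}

\subsection{Sorted Treatment Effects}

Consider an experiment with a subexponential outcome $W$ and a treatment $D\in\{0,1\}$. The treatment is assigned with known probability $e(X)$, bounded away from zero and one. The variable
\[
Y=\frac{(D-e(X))W}{e(X)(1-e(X))}
\]
has the conditional average treatment effect $f$ as its regression function. Then $f^*$ is the sorted effect curve, and $1-F_f(0)$ is the share of the population with a positive expected effect. The number $G_f(0)=\int f_+\,d\mu-\int f\,d\mu$ is the gain of the best assignment rule over treating everyone.

Under Assumptions 1 and 2, the upper bounds apply directly to $(X,Y)$. The lower bounds also carry over. Indeed, a regression sample can be turned into such an experiment by using the response as the treated outcome and zero as the untreated outcome.

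\subsection{Twice Differentiable Effects}

Table 1 lists the exponents for $s=2$. Up to logarithms, the sorted curve can be estimated with six covariates as accurately as with one. With more than six, its error is the square of the error for $f$. The Lorenz curve and the gain from targeting can be estimated at rate $n^{-1/2}$ exactly when $d\le7$. The first-order condition $d<2s$ would allow only $d\le3$.

\begin{table}[ht]
\caption{Minimax exponents for $s=2$. A dagger marks the cases in which the rate is determined only up to logarithms.}
\begin{tabular}{lccccccc}\hline\hline
$d$ & 2 & 4 & 6 & 7 & 9 & 11 & 16\\\hline
Function $f$ & 1/3 & 1/4 & 1/5 & 2/11 & 2/13 & 2/15 & 1/10\\
Sorted curve & 2/5 & 2/5 & $2/5^\dagger$ & $4/11^\dagger$ & $4/13^\dagger$ & $4/15^\dagger$ & $1/5^\dagger$\\
Lorenz curve & 1/2 & 1/2 & 1/2 & 1/2 & 4/9 & $2/5^\dagger$ & $3/10^\dagger$\\\hline\hline
\end{tabular}
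\end{table}

\section{Conclusion}

We have found the minimax exponents for the rearrangement of a smooth regression function and for its integrals, at regular values and in the absence of boundary effects. Each exponent is the smallest of three, which come from a linear term, a quadratic term, and oscillations finer than the precision of any pilot. We have not determined the power of the logarithm in the oscillation regime. In particular, the parametric rate is undecided when $d=2s^2\le4s-1$. We have also not treated adaptation to $s$, or unknown covariate densities rougher than those in Proposition \ref{prop:unk}.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:der}}

Since $s>1$, we can fix a finite cover of $\mathcal X$ by open cubes, independent of $f$, on which each $\partial_if$ oscillates by at most $\kappa/(4\sqrt d)$. Fix a smooth partition of unity subordinate to it, and take $\epsilon_0=\kappa/(8\sqrt d)$. Write $I_q(t,\varphi)=\int\varphi\,1\{q\le t\}\,d\mu$.

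Call a cube active if it meets $\supp w\cap\{|f-t_0|\le\kappa/2\}$. In an inactive cube, $|q-t|\ge\kappa/8$ on $\supp w$. Its contribution to $I_q(t,\varphi)$ is therefore locally constant in $(q,t)$.

In an active cube some partial derivative, say $q_1=\partial_1q$, satisfies $|q_1|\ge\kappa/(2\sqrt d)$ throughout. Write $x=(x_1,x')$, and let $\chi$ be the cube's element of the partition of unity. The map $x\mapsto(q(x),x')$ is a diffeomorphism of the cube onto its image. Changing variables shows that the cube contributes
\begin{equation}\label{eq:chart}
\int\Big[\Big(\frac1{q_1}\partial_1\Big)^r\frac{\chi w\varphi}{|q_1|}\Big](x_1(t,x'),x')\,dx'
\end{equation}
to $\partial_t^{r+1}I_q(t,\varphi)$. Here $x_1(t,x')$ is the root of $q(\cdot,x')=t$ in the cube, and the integrand is zero if there is none.

For $r=0$, formula \eqref{eq:chart} needs only $q\in C^1$ and continuous $w$. Together with dominated convergence, it gives the claims about $F_q'$. The roots form a Lipschitz graph in each active cube, which gives the rest of (1).

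For (2), the same change of variables shows that $I_{q+\lambda g}(t,\varphi)$ is smooth in $(\lambda,t)$. The root satisfies $\partial_\lambda x_1=-g\,\partial_tx_1$. Hence
\[
\partial_\lambda I_{q+\lambda g}(t,\varphi)=-\partial_tI_{q+\lambda g}(t,g\varphi).
\]
Iterate this identity, starting from $F_q(t)=I_q(t,1)$ and from $\partial_\lambda G_{q+\lambda g}(t)=-I_{q+\lambda g}(t,g)$.

For (3), we have $|\partial_1^j(1/q_1)|\le CM^jh^{-j}$ for $j\le r$. By Leibniz's rule, the integrand in \eqref{eq:chart} is at most $CM^rAh^{-r}$ in absolute value. It vanishes unless the root lies in $\supp\varphi\cap\supp w$. The projection of a ball of radius $h'$ on the $x'$ coordinates has measure at most $C(h')^{d-1}$. \qed

\subsection{Proof of the Upper Bounds in Proposition \ref{prop:main}}

Write $\delta=h_0^s$, $b=h_J$, $g=f-\tilde f$ and $g_j=\psi_j*g$. Note that $n^{-\beta}\le b<2n^{-\beta}$ and $J\le C\log n$.

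\begin{lemma}[The pilot]\label{lem:pilot}
With probability at least $1-C/n$,
\begin{equation}\label{eq:pilot}
\|g\|_\infty\le C\delta,\qquad \|g\|_{C^s}\le C,\qquad
|\partial^\alpha\tilde f|\le Ch_0^{1-|\alpha|}\quad(1\le|\alpha|\le\lceil s\rceil+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=\tilde f-\phi_{h_0}*f$ and $|\alpha|\le\lceil s\rceil+1$. For fixed $x$, the variable $h_0^{|\alpha|}\partial^\alpha Z(x)$ is an average of independent centered terms. Their $j$-th absolute moments are at most $j!\,C^jh_0^{-d(j-1)}$. By Bernstein's inequality, the average exceeds $\delta/2$ in absolute value with probability at most $2\exp(-cnh_0^d\delta^2)=2\exp(-c\log^2n)$.

Except on an event of exponentially small probability, $\max_i|Y_i|\le n$, and then the Lipschitz constant of $\partial^\alpha Z$ is polynomial in $n$. A union bound over a grid of polynomial size gives $\|\partial^\alpha Z\|_\infty\le h_0^{s-|\alpha|}$. Interpolation gives $\|Z\|_{C^s}\le C$. Finally, $\phi_{h_0}*f$ is within $C\delta$ of $f$ and bounded in $C^s$. Its derivatives satisfy the last bound in \eqref{eq:pilot} because $f$ is Lipschitz.
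\end{proof}

From now on we condition on a pilot that satisfies \eqref{eq:pilot}, and take $|t-t_0|\le\kappa/4$. By interpolation $\|g\|_{C^1}\to0$, so Proposition \ref{prop:der} applies to $\tilde f$. Moreover,
\begin{equation}\label{eq:gj}
\|\partial^\alpha g_j\|_\infty\le C_\alpha h_j^{s-|\alpha|}.
\end{equation}
For $j=0$ this follows from $\|g\|_\infty\le C\delta$. For $j\ge1$ it follows from $\|g\|_{C^s}\le C$ and the vanishing moments of $\partial^\alpha\psi_j$. Put
\[
T_\bj=\Lambda_k^{\tilde f,t}(g_{j_1}\cdots g_{j_k}),\qquad
\ell(h)=\max\{1,(nh^{2s+d})^{1/2}\},\qquad
\ell_\bj=\prod_{l=2}^k\ell(h_{(l)}).
\]
Then $\ell(h_j)\le\log n$ for every $j$.

\begin{lemma}[Individual terms]\label{lem:terms}
For $1\le k\le\lceil s\rceil+m$ we have $\E\hat T_\bj=T_\bj$. If also $k>m$, then $|T_\bj|\le CB_\bj$ and $\operatorname{Var}(\hat T_\bj)^{1/2}\le C\ell_\bj S_\bj$.
\end{lemma}

\begin{proof}
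For bounded $\xi$ we have $\E[R\,\xi(X)]=\int g\xi$, which gives the mean. The bound on $T_\bj$ follows from \eqref{eq:gj} and Proposition \ref{prop:der}(3) with $h=h_{(1)}$.

For the variance we may assume $h_{j_l}=h_{(l)}$. For a nonempty set $D\subset\{1,\dots,k\}$, define
\[
H_D\big((z_l)_{l\in D}\big)=\Lambda_k^{\tilde f,t}\Big(\prod_{l\in D}\psi_{j_l}(\cdot-z_l)\prod_{l\notin D}g_{j_l}\Big).
\]
The conditional mean of the kernel of $\hat T_\bj$, given its arguments in $D$, is $H_D$ times the product of the corresponding residuals. Since $\E[R^2|X]\le C$ and $p\le K$, the Hoeffding decomposition yields
\[
\operatorname{Var}(\hat T_\bj)\le C\sum_Dn^{-|D|}\int H_D^2 .
\]

Let $i=\min D$. The argument of $\Lambda_k$ is supported within distance $2h_{(i)}$ of $z_i$. Proposition \ref{prop:der}(3) gives
\[
|H_D|\le Ch_{(1)}^{m+1-k}\,h_{(i)}^{d-1}\prod_{l\in D}h_{(l)}^{-d}\prod_{l\notin D}h_{(l)}^s .
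\]
Also $H_D=0$ unless $z_i$ is within $2h_{(i)}$ of $\Sigma_{\tilde f,t}$ and $|z_l-z_i|\le4h_{(l)}$ for all $l\in D$. This set has volume at most $Ch_{(i)}\prod_{l\in D\setminus\{i\}}h_{(l)}^d$. Therefore
\[
n^{-|D|}\int H_D^2\le\frac{Ch_{(1)}^{2(m+1-k)}}{nh_{(i)}}\prod_{l\in D\setminus\{i\}}\frac1{nh_{(l)}^d}\prod_{l\notin D}h_{(l)}^{2s}.
\]
If $i>1$, enlarge the right side by replacing $h_{(1)}^{2s}/h_{(i)}$ with $h_{(i)}^{2s}/h_{(1)}$. In all cases, the inequality $h^{2s}\le\ell(h)^2/(nh^d)$ then bounds it by $C\ell_\bj^2S_\bj^2$.
\end{proof}

The next lemma shows that no combination of scales creates a fourth regime.

\begin{lemma}[Summation over scales]\label{lem:sum}
For fixed $k\ge2$, let $V_k=\sum_\bj\ell_\bj\min\{B_\bj,S_\bj\}$, where the sum is over $\{0,\dots,J\}^k$. Then $V_k\le n^{-\gamma}(\log n)^C$. If $\gamma<\go$, then $V_k\le Cn^{-\gamma}$. If also $\gamma<\gq$, then $V_k=o(n^{-\gamma})$.
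\end{lemma}

\begin{proof}
\emph{Step 1.} Write $h_{(1)}=n^{-x}$ and $\prod_{l\ge2}h_{(l)}=n^{-y}$. Then $0\le x\le\beta$ and $0\le y\le(k-1)x$. We have $B_\bj=n^{-\mathcal B}$ and $S_\bj=n^{-\mathcal S}$, where
\[
\mathcal B=(m+1-k)x+s(x+y),\qquad \mathcal S=(m+1-k)x+\frac{k-x-dy}2 .
\]
On the line $y=(k-1)x$, these two functions agree at
\[
x_k=\frac{k}{k(2s+d)-d+1},\quad\text{with common value}\quad \Gamma_k=(k(s-1)+1+m)x_k .
\]
In particular, $\Gamma_2=\gq$. The function $\mathcal S$ is strictly decreasing in $y$, and strictly decreasing in $x$ along this line. Hence $\mathcal S\ge\Gamma_k$ when $x\le x_k$.

For $x_k\le x\le\beta$, use the weighted average
\[
\frac{d\mathcal B+2s\mathcal S}{2s+d}
=\frac{d}{2s+d}(s+m)x+\frac{2s}{2s+d}\Big(mx+\frac{1-x}2\Big)+(k-1)(\nu-x).
\]
It does not depend on $y$ and is affine in $x$. It equals $\Gamma_k$ at $x_k$. By \eqref{eq:beta}, it is at least $\gamma+\nu-\beta$ at $\beta$. Thus in all cases
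\begin{equation}\label{eq:LP}
\max\{\mathcal B,\mathcal S\}\ge\min\{\Gamma_k,\ \gamma+\nu-\beta\}.
\end{equation}

\emph{Step 2.} We claim that $\Gamma_k>\min\{\gq,\go\}$ for $k\ge3$. Put $\sigma=s-1>0$, $\bar m=m+1$ and $\vartheta=(d-1)/(2s+d)\in[0,1)$. Then
\[
(2s+d)\Gamma_k=\frac{k\sigma+\bar m}{1-\vartheta/k}.
\]
Suppose that $\Gamma_k\le\Gamma_2$. Clearing denominators and dividing by $k-2$ gives
\[
\vartheta\ge\frac{2k\sigma}{(k+2)\sigma+\bar m}.
\]
Substituting this bound yields $(2s+d)\Gamma_k\ge(k+2)\sigma+\bar m$. Since $\vartheta<1$, it also yields $(k-2)\sigma<\bar m$, so $\sigma<\bar m\le2$. Hence
\[
(2s+d)\go=\sigma(\sigma+\bar m+1)+\bar m<5\sigma+\bar m\le(2s+d)\Gamma_k ,
\]
which proves the claim.

\emph{Step 3.} The number of terms and the factors $\ell_\bj$ are at most powers of $\log n$. Recall also that $\beta<\nu$ when $\gamma<\go$. Steps 1 and 2 therefore prove every assertion, except the bound $V_2\le Cn^{-\gamma}$ when $\gamma=\gq<\go$.

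In that case $d\ge2$, because $\gq>\gl$ for $d=1$. Thus $x_2>1/(2s+d)$. Also $x_2<\beta$, because $(s+m)\beta\ge\gamma=(2s-1+m)x_2$. By Step 1, the function $\max\{\mathcal B,\mathcal S\}$ attains its minimum $\gamma$ on the triangle $0\le y\le x\le\beta$ only at $(x_2,x_2)$. It is convex and piecewise affine, so
\[
\max\{\mathcal B,\mathcal S\}\ge\gamma+c\,(|x-x_2|+|y-x_2|).
\]
The terms with $y<1/(2s+d)$ thus contribute $o(n^{-\gamma})$. The others have $\ell_\bj=1$. Since $(x,y)$ ranges over a lattice of spacing $\log2/\log n$, they sum geometrically to at most $Cn^{-\gamma}$.
\end{proof}

\begin{lemma}[Remainder]\label{lem:rem}
We have
\[
\Big|\Theta_m(f,t)-\Theta_m(\tilde f,t)-\sum_{k=1}^{\lceil s\rceil+m}\ \sum_{\bj\in\{0,\dots,J\}^k}T_\bj\Big|
\le Cb^{s+m}\big(1+n^{\beta-\nu}(\log n)^C\big).
\]
\end{lemma}

\begin{proof}
Let $\bar g=\sum_{j\le J}g_j=\phi_b*g$ and $\bar f=\tilde f+\bar g$.

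\emph{Step 1.} We show that $|\Theta_m(f,t)-\Theta_m(\bar f,t)|\le Cb^{s+m}$. Since $f-\bar f=g-\phi_b*g$, we have $\|f-\bar f\|_\infty\le Cb^s$. For $m=0$ the claim follows because $F_f$ is Lipschitz near $t$. For $m=1$ the same fact gives
\[
G_{\bar f}(t)-G_f(t)=\int_{\{f\le t\}}(f-\bar f)\,w\,dx+O(b^{2s}).
\]
Put $\Phi(z)=z\phi(z)$ and $\Phi_h=h^{-d}\Phi(\cdot/h)$. Then $\partial_h\phi_h=-\operatorname{div}\Phi_h$. Hence $f-\bar f=\operatorname{div}U$ with $U=\int_0^b\Phi_h*g\,dh$. The moments of $\Phi$ of order less than $s$ vanish, so $\|U\|_\infty\le Cb^{s+1}$. By the divergence theorem and the area bound in Proposition \ref{prop:der}(1), the integral is $O(b^{s+1})$.

\emph{Step 2.} Expand $\lambda\mapsto\Theta_m(q_\lambda,t)$ on $[0,1]$, where $q_\lambda=\tilde f+\lambda\bar g$. These functions tend to $f$ in $C^1$, uniformly in $\lambda$. By Proposition \ref{prop:der}(2), the Taylor polynomial of degree $\lceil s\rceil+m$ is the one in the statement. The remainder is $\Lambda_k^{q_\lambda,t}(\bar g^k)$ for some $\lambda$, where now $k=r+m+1$ and $r=\lceil s\rceil$.

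Define $\bar h\le h_0$ by $\bar h^r=\delta b^{r-s}$. For $b\le h\le h_0$ and $0\le i\le r$,
\begin{align*}
h^{s-i}&=(h^s)^{1-i/r}(h^{s-r})^{i/r}\le\delta\,\bar h^{-i},\\
h^{s-1-i}&=(h^{s-1})^{1-i/r}(h^{s-1-r})^{i/r}\le(\delta/b)^{i/r}\,\bar h^{-i}.
\end{align*}
Note that $\delta/b\le n^{\beta-\nu}\log n\le\log n$. Summing \eqref{eq:gj} over $j$ and using \eqref{eq:pilot}, we obtain
\begin{align*}
|\partial^\alpha\bar g|&\le C\delta\,\bar h^{-|\alpha|}\log n &&(|\alpha|\le r),\\
|\partial^\alpha q_\lambda|&\le C\bar h^{1-|\alpha|}\log^2n &&(2\le|\alpha|\le r+1).
\end{align*}
Proposition \ref{prop:der}(3) with $h=\bar h$ bounds the remainder by
\[
(\log n)^C\delta^k\bar h^{-r}=(\log n)^Cb^{s+m}(\delta/b)^{k-1}.
\]
The bound on $\delta/b$ completes the proof.
\end{proof}

We now combine the lemmas. Let $r_{n,m}$ be $n^{-\gamma_m}$ in case (1) of the proposition, and $n^{-\gamma_m}$ times a sufficiently large power of $\log n$ in case (2).

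\emph{The targets $F$ and $G$.} The error of \eqref{eq:est} consists of the fluctuations of the terms kept, the terms $T_\bj$ omitted, and the remainder of Lemma \ref{lem:rem}. By Lemmas \ref{lem:terms} and \ref{lem:sum}, the terms with $k\ge2$ contribute at most $C\sum_kV_k\le Cr_{n,m}$ in $L^2$. By \eqref{eq:beta}, the remainder is at most $Cr_{n,m}$.

It remains to treat $k=1$. If $m=0$, the linear terms have total standard deviation at most $C\sum_j(nh_j)^{-1/2}\le Cn^{-(1-\beta)/2}\le Cn^{-\gamma}$. If $m=1$, their sum is the sample mean of $-R_iv_t(X_i)$, where
\begin{equation}\label{eq:v}
v_t(z)=\int1\{\tilde f(x)\le t\}\,\phi_b(x-z)\,w(x)\,dx .
\end{equation}
Since $v_t$ is bounded, the standard deviation is at most $Cn^{-1/2}$. Thus $\hat F(t)$ and $\hat G(t)$ have conditional root mean squared error at most $Cr_{n,m}$, uniformly in $|t-t_0|\le\kappa/4$. Truncation can only reduce the error.

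\emph{The target $f^*(u)$.} Sorting is a contraction in the uniform norm, so $|\tilde f^*(u)-t_0|\le C\delta$. Hence $t_0\in[t_-,t_+]$, and \eqref{eq:Q} returns $t_0$ when $\hat F$ is replaced by $F_f$. By Assumption 2(b), $|\hat f^*(u)-t_0|$ is at most the Lebesgue measure $|\mathcal E|$ of
\[
\mathcal E=\{t\in[t_-,t_+]:|\hat F(t)-F_f(t)|\ge\kappa|t-t_0|\}.
\]
By Chebyshev's inequality, $\Pr(t\in\mathcal E)\le\min\{1,Cr_{n,0}^2/(t-t_0)^2\}$. Also $|\mathcal E|^2\le4\int_{\mathcal E}|t-t_0|\,dt$. Integrating in $t$ gives
\begin{equation}\label{eq:Qrisk}
\E|\hat f^*(u)-t_0|\le Cr_{n,0},\qquad \E(\hat f^*(u)-t_0)^2\le Cr_{n,0}^2\log n .
\end{equation}

\emph{The target $L_f(u)$.} We have $G_f'=F_f$ and $F_f(t_0)=u$, and $F_f$ is Lipschitz near $t_0$. Hence, for $t$ near $t_0=f^*(u)$,
\begin{equation}\label{eq:Leg}
|L_f(u)-ut+G_f(t)|\le C(t-f^*(u))^2 .
\end{equation}
Given the pilot, $\hat G$ is independent of $\hat f^*(u)$. So $\E|\hat L(u)-L_f(u)|\le Cr_{n,1}+Cr_{n,0}^2\log n$. Comparing the three exponents in \eqref{eq:gamma} one by one shows that $2\gamma_0>\gamma_1$, and the second term is negligible.

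Finally, all the estimators are bounded, so the event on which \eqref{eq:pilot} fails adds $O(1/n)$ to the risk. \qed

\subsection{Proof of the Lower Bounds in Proposition \ref{prop:main}}

We use the method of two priors (Tsybakov, 2009, Chapter 2). Suppose that two priors on $\mathcal P$ induce laws of the sample within total variation distance $1/2$. Suppose also that the target is at most $\theta_0$ with probability $0.9$ under one prior, and at least $\theta_0+\epsilon$ with probability $0.9$ under the other. Then $\mathcal R_n\ge c\epsilon$.

\emph{Step 1: Preliminaries.} Let $t_0$ be the level of the target at $f_0$, and let $u=F_{f_0}(t_0)\in(0,1)$. We use functions $f=f_0+\Delta$ with $\|\Delta\|_{C^s}\le Ca$ and $\|\Delta\|_{C^1}\to0$, where $a>0$ is a small constant. They lie in any prescribed $C^s$-neighborhood of $f_0$ if $a$ is small. They also satisfy Assumption 2 for large $n$. Indeed, their level tends to $t_0$, which gives (a), and (b) follows from Proposition \ref{prop:der}(1) applied to $f_0$ at finitely many levels.

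Since $\kappa\le F_f'\le C$ near $t_0$, the difference $f^*(u)-t_0$ has the sign and the order of magnitude of $u-F_f(t_0)$. By \eqref{eq:Leg},
\begin{equation}\label{eq:transfer}
L_f(u)=ut_0-G_f(t_0)+O\big((F_f(t_0)-u)^2\big).
\end{equation}
It therefore suffices to compute $F_f(t_0)$ and $G_f(t_0)$.

Since $F_{f_0}'(t_0)>0$, there is a point with $f_0=t_0$ and $w>0$. Near it choose smooth coordinates $y=(y_1,y')$, centered at the point, with $y_1=f_0-t_0$. In these coordinates $\mu$ has a smooth positive density. If $d\ge2$, replace $y_2$ by the integral of this density with respect to $y_2$, so that $\mu$ becomes Lebesgue measure. We work in a fixed small cube in these coordinates. There the density of $X$ is bounded, and H\"older norms change by bounded factors.

Fix a smooth $\eta:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\eta=1$ on $[-1/2,1/2]$. Fix $\tau>0$ so small that Assumption 1 allows both $N(0,\tau^2)$ errors and errors bounded by $2\tau$.

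\emph{Step 2: The bound $n^{-\gl}$.} Use Gaussian errors and compare $f_0$ with a single alternative. For $m=1$, take $\Delta=an^{-1/2}$. Both $G$ and $L$ change by at least $cn^{-1/2}$.

For $m=0$, take $h=n^{-1/(2s+1)}$ and $\Delta=ah^s\eta(y_1/h)\eta_0(y')$. Here $\eta_0\ge0$ is a fixed nonzero smooth bump, and $\eta_0=1$ if $d=1$. Then $u-F_f(t_0)\ge ch^s$. In both cases the Kullback--Leibler divergence is $n\int\Delta^2p/(2\tau^2)\le Ca^2$, which is small. This proves the bound.

For $d=1$ we have $\gamma=\gl<\go$, and the proof is complete. Assume from now on that $d\ge2$.

Given $h$, place in a fixed cube of $y'$-space $N\asymp h^{1-d}$ disjoint cubes of side $2h$, with centers $z_i$. Fix a smooth odd function $\chi$, supported in $(-1,1)^{d-1}$, with $|\chi|\le1$ and $\chi=1$ on some ball. Put $\chi_i(y')=\chi((y'-z_i)/h)$. The perturbations below are supported in $|y_1|<h$. On each line with fixed $y'$, the function $y_1+\Delta$ is increasing and has one root $y^*=y^*(y')$. Consequently
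\begin{align}
F_f(t_0)-u&=\int y^*\,dy',\label{eq:Fline}\\
G_f(t_0)-G_{f_0}(t_0)&=-\int\Big[\int_{-h}^0\Delta\,dy_1+\int_0^{y^*}(y_1+\Delta)\,dy_1\Big]dy'.\label{eq:Gline}
\end{align}

\emph{Step 3: The bound $n^{-\gq}$.} Take $h=n^{-2/(4s+d+1)}$ and independent uniform signs $\xi_i$. Put
\[
v(y')=ah^s\sum_i\xi_i\chi_i(y'),\qquad \Delta_\xi=v(y')\,(1+y_1/h)\,\eta(y_1/h).
\]
The root is $y^*=-v/(1+v/h)$. Since $\chi$ is odd, $v$ and $-v$ have the same distribution under $dy'$, and this distribution does not depend on $\xi$. Formulas \eqref{eq:Fline} and \eqref{eq:Gline} give
\begin{align*}
F_f(t_0)-u&=\int\frac{v^2/h}{1-v^2/h^2}\,dy'\asymp h^{2s-1},\\
G_f(t_0)-G_{f_0}(t_0)&=\int\frac{v^2}{2(1+v/h)}\,dy'\asymp h^{2s}.
\end{align*}
The remainder in \eqref{eq:transfer} is $O(h^{4s-2})=o(h^{2s})$. Each target thus differs from its value at $f_0$, in a fixed direction, by at least $ch^{2s-1+m}=cn^{-\gq}$.

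Let $Y=f_0(X)\pm\tau$ with conditional probabilities $(1\pm\Delta(X)/\tau)/2$. Its regression function is $f_0+\Delta$, and its errors are bounded by $2\tau$. Let $\mathcal L$ be the likelihood ratio of the mixture over $\xi$ against $\Delta=0$, and let $\xi'$ be an independent copy of $\xi$. We have $\int\Delta_\xi\Delta_{\xi'}p=\sum_i\xi_i\xi_i'\lambda_i$ with $0\le\lambda_i\le Ca^2h^{2s+d}$. Hence
\[
\E_0\mathcal L^2=\E\Big(1+\tau^{-2}\sum_i\xi_i\xi_i'\lambda_i\Big)^n
\le\exp\Big(\frac{n^2}{2\tau^4}\sum_i\lambda_i^2\Big)
\le\exp(Ca^4n^2h^{4s+d+1})=e^{Ca^4}.
\]
For small $a$ the total variation distance is at most $1/2$. This proves the bound.

\emph{Step 4: The bound $n^{-\go}(\log n)^{-(s+m)}$.} This bound is needed only when $\gamma=\go$, so we may assume $\go\le1/2$. Take
\[
h=n^{-1/(2s+d)},\qquad M=\lceil\log n\rceil,\qquad \rho=\frac{ah^s}{\pi M}.
\]
Fix a nonzero smooth $\omega$ with $0\le\omega\le1$, supported where $\chi=1$. For integers $k_i\in\{0,\dots,M\}$, put
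\[
v(y')=\pi\rho\sum_ik_i\chi_i(y'),\qquad e(y')=a\rho^s\sum_i\omega\big((y'-z_i)/h\big),
\]
and define
\[
\Delta=\eta(y_1/h)\big[v(y')+e(y')\,\zeta(y_1/\rho)\big],\qquad
\zeta=\begin{cases}\cos,&m=0,\\ \sin,&m=1.\end{cases}
\]
The derivatives of order $j$ of the two summands are $O(ah^{s-j})$ and $O(a\rho^{s-j})$. So the requirements of Step 1 hold. The ripple $e\zeta$ does not depend on the $k_i$.

Under the \emph{even} prior, the $k_i$ are independent Binomial$(M,1/2)$ variables conditioned to be even. Under the \emph{odd} prior, they are conditioned to be odd. The two conditional laws have the same moments of order less than $M$, by the classical identity $\sum_k(-1)^k\binom Mk k^j=0$ for $j<M$.

We first show that the targets are separated. Wherever $e\ne0$, the number $v/(\pi\rho)$ is an integer with the parity of the prior. Also $\int v\,dy'=0$.

For $m=0$, write $y^*=-v+z$. Then $z\pm e\cos(z/\rho)=0$, with the plus sign under the even prior. Since $|z|\le e=o(\rho)$, we have $\mp z\in[e/2,e]$. Now $\int e\,dy'\asymp\rho^s$. By \eqref{eq:Fline}, the difference $F_f(t_0)-u$ is at most $-c\rho^s$ under the even prior, and at least $c\rho^s$ under the odd prior.

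For $m=1$, the root is $y^*=-v$. Thus $F_f(t_0)=u$ and $L_f(u)=ut_0-G_f(t_0)$. By \eqref{eq:Gline},
\[
G_f(t_0)=A_n+\frac12\int v^2\,dy'-\rho\int e\,\big(1-\cos(v/\rho)\big)\,dy',
\]
where $A_n$ does not depend on the $k_i$. The last term is zero under the even prior. Under the odd prior it has absolute value $2\rho\int e\,dy'\asymp\rho^{s+1}$. The middle term has the same mean under both priors. It is a sum of $N$ independent variables bounded by $Ch^{2s+d-1}$, so its standard deviation is at most
\[
Ch^{2s+(d-1)/2}=Cn^{-1/2}h^{s-1/2}.
\]
This is $o(\rho^{s+1})$, because $\go\le1/2$. In both cases, therefore, the targets are separated by $c\rho^{s+m}\asymp n^{-\go}(\log n)^{-(s+m)}$ with probability tending to one.

It remains to show that the priors cannot be distinguished. Use Gaussian errors and condition on the covariates, whose law is the same under both priors. Consider the $N$ disjoint cells that support the bumps $\eta(y_1/h)\chi_i(y')$. Since $nh^d=h^{-2s}$ is a positive power of $n$, Chernoff's bound shows that, with probability tending to one, each cell contains at most $Ch^{-2s}$ observations.

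Subtract $f_0$ and the ripple from the responses. In each cell on which the bump is not zero at all design points, a sufficient statistic for $k_i$ is then $N(\vartheta_i,1)$. Here $\vartheta_i$ is a fixed multiple of $k_i$, and $0\le\vartheta_i\le Ca/\tau\le1$ for small $a$. These statistics are independent, and the rest of the data carry no information.

Let $p_+$ and $p_-$ be the densities of one statistic under the two priors, and let $\varphi_0$ be the standard normal density. Expansion in Hermite polynomials gives
\[
\Big(\int|p_+-p_-|\Big)^2\le\int\frac{(p_+-p_-)^2}{\varphi_0}
=\sum_{j\ge M}\frac{(\E_+\vartheta_i^j-\E_-\vartheta_i^j)^2}{j!}\le\frac2{M!}.
\]
The total variation distance between the two laws of the sample is thus at most $N(2/M!)^{1/2}+o(1)$. This tends to zero, because $M!$ grows faster than any power of $n$. Steps 2--4 together give the lower bounds. \qed

\subsection{Proofs of Corollaries \ref{cor:thr} and \ref{cor:clt}}

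For $m=0$, the inequalities $\go>\gl$ and $\gq\ge\gl$ read $d<2s^2-s$ and $d\le4s-1-2/s$. For $m=1$ they read $d<2s^2$ and $d\le4s-1$. If $d$ exceeds either threshold, then $\gamma<\gl$. This proves Corollary \ref{cor:thr}.

In Corollary \ref{cor:clt} we have $\gamma_1=1/2<\min\{\go,\gq\}$ and $(s+1)\beta>1/2$. By Lemmas \ref{lem:terms}--\ref{lem:rem}, all the errors in $\hat G$ are $o_P(n^{-1/2})$, except the fluctuation of the linear term. Truncation is inactive with probability tending to one. By \eqref{eq:Qrisk} and \eqref{eq:Leg}, it follows that $\hat L(u)-L_f(u)$ equals, up to $o_P(n^{-1/2})$, the conditionally centered mean of $R_iv_t(X_i)$ over the third block, evaluated at $t=\hat f^*(u)$.

On the event \eqref{eq:pilot}, $|t-t_0|\le2/\log n$ and $\tilde f\to f$ uniformly. The function \eqref{eq:v} therefore converges boundedly, almost everywhere, to $w1\{f\le t_0\}$. Also $R-\varepsilon/p(X)\to0$ uniformly. So $Rv_t(X)$ converges in conditional $L^2$ to the summand in the statement. Chebyshev's inequality allows us to replace it by that summand. Averaging over the three blocks completes the proof. \qed

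\subsection{Proof of Proposition \ref{prop:unk}}

The lower bounds follow by fixing a smooth $p$. For the upper bounds, split the sample into four blocks. On the extra block, form a kernel density estimator $\hat p$ with bandwidth $(\log^2n/n)^{1/(2s'+d)}$, using a smooth kernel whose moments vanish up to order $\lceil s'\rceil$. As in Lemma \ref{lem:pilot}, with probability at least $1-C/n$,
\[
\|\hat p-p\|_\infty\le C\delta',\qquad \|\hat p\|_{C^{s'}}\le C,\qquad\text{where }\ 
\delta'=\Big(\frac{\log^2n}{n}\Big)^{s'/(2s'+d)}\le\delta .
\]
Condition on such a $\hat p$. It is smooth and positive, and its derivatives up to order $\lceil s\rceil$ are bounded. By hypothesis, $\delta\delta'=o(n^{-\gamma})$.

Construct \eqref{eq:est} with $\hat p$ in place of both $p$ and $w$. The pilot now has mean $\phi_{h_0}*(fp/\hat p)$. The function $fp/\hat p$ is bounded in $C^s$ and within $C\delta$ of $f$, so \eqref{eq:pilot} still holds. The residuals satisfy $\E[R\,\xi(X)]=\int g^\circ\xi$ with $g^\circ=gp/\hat p$, and $g^\circ$ obeys the same bounds as $g$.

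Put $f^\circ=\tilde f+g^\circ$. Then $\|f^\circ-f\|_\infty\le C\delta\delta'$ and $\|f^\circ\|_{C^s}\le C$. Hence $f^\circ\to f$ in $C^1$, and $f^\circ$ satisfies Assumption 2(a) with $\kappa/2$. The analysis of \eqref{eq:est} in Section A.2 used only this part of Assumption 2, and so it applies to $f^\circ$ with weight $\hat p$.

Let $\Xi(q)=1\{q\le t\}$ if $m=0$, and $\Xi(q)=(t-q)_+$ if $m=1$. We conclude that, for $t$ near $t_0$, \eqref{eq:est} estimates
\[
\int\Xi(f^\circ)\,\hat p=\int\Xi(f)\,\hat p+O(\delta\delta')
\]
with root mean squared error at most $Cr_{n,m}$. Now replace its leading term $\int\Xi(\tilde f)\hat p$ by the mean of $\Xi(\tilde f)(X_i)$ over the current block. Up to a further fluctuation of order $n^{-1/2}$, the quantity estimated becomes
\[
\int\Xi(f)\,p+\int\big(\Xi(f)-\Xi(\tilde f)\big)(\hat p-p)+O(\delta\delta').
\]
The middle integral is $O(\delta\delta')$, because $\int|\Xi(f)-\Xi(\tilde f)|\le C\delta$. This proves the bounds for $F$ and $G$.

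The passage to $f^*$ and $L$ in Section A.2 is unchanged, since Proposition \ref{prop:der}(1) needs only a continuous weight. For the target $L$, the hypothesis with $\gamma_1$ implies the one with $\gamma_0$, because $\gamma_1>\gamma_0$. \qed

\end{document}
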